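# What ResNet's Shortcuts Save: A Tight log d Separation and Limits for Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A ResNet forwards its $d$ inputs through identity shortcuts for free, whereas a feedforward ReLU network (FNN) seems to need $d$ weights per layer to do so. Liu, Liang and Chen (2024) obtained a factor-$d$ saving by comparing upper bounds, and asked for lower bounds in $d$. We prove such bounds, counting nonzero real weights of unrestricted magnitude.

First, we give an explicit $[0,1]$-valued function that a ResNet computes with $\mathcal O(L+d)$ weights. If $L\ge 2\log_2(2d)$, every FNN with uniform error below $1/2$ needs $\Omega(L\log d)$ neurons. This is tight at error $\varepsilon$ when $L\ge d^3\log_2(1/\varepsilon)$. The matching FNN repeatedly halves its width, using the values it carries as guesses for future states of its own computation.

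Second, for Lipschitz functions on $[0,1]^d$, with $d$ fixed and $\varepsilon\to0$, we determine the optimal ResNet size up to an absolute constant, in terms of metric entropy. On this class the saving over FNNs is at most an absolute constant in $L^p$ for $p<\infty$, and at most $\mathcal O(\sqrt{\log 2d})$ in the uniform norm.

## 1. Introduction

Identity shortcuts were introduced to make deep networks trainable (He et al., 2016). They can also make networks smaller, because a value passed along a shortcut uses no tunable weight. Liu, Liang and Chen (2024) exploit this systematically. Their constant-width ResNets approximate Lipschitz functions in $L^p$, $p<\infty$, with $\mathcal O(c(d)\varepsilon^{-d/2})$ weights. They report a reduction by a factor $d$ relative to classical FNN constructions, which spend $d$ neurons per layer on remembering the input.

As they point out in their Section 4.1, this compares upper bounds, and lower bounds in terms of $d$ are open. An optimal FNN need not store its input in the obvious way. So *how many weights do shortcuts save when both architectures are optimized?*

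Our **contributions** are as follows.

▷ In Sec. 3, we prove a separation against FNNs of every depth and shape. A ResNet of width 3 computes an explicit function $f_{d,L}$ with $\mathcal O(L+d)$ weights. Every FNN that approximates it uniformly better than a constant does has at least $\frac17\lfloor\log d\rfloor(L-\log 2d)$ neurons (Theorem 1).

▷ In Sec. 4.1, we show that $\log d$ is the right factor. An FNN can carry $d$ inputs, to uniform accuracy $\varepsilon$, across $L$ iterations of a fixed scalar network with $\mathcal O(L\log 2d)$ weights, plus an overhead independent of $L$ (Theorem 5).

▷ In Sec. 4.2, we rule out a factor-$d$ saving on the Lipschitz class as $\varepsilon\to0$. The saving is $\mathcal O(1)$ in $L^p$, $p<\infty$, and $\mathcal O(\sqrt{\log 2d})$ in the uniform norm (Corollary 8).

*Table 1. Optimal numbers of nonzero weights. All implied constants are absolute. The first two rows assume $d\ge2$, $\varepsilon\le1/50$ and $L\ge d^3\log(1/\varepsilon)$. The last two hold for fixed $d,p$ and sufficiently small $\varepsilon$, with $\kappa$ the entropy constant in (2).*

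| Target | Norm | ResNet | FNN |
|---|---|---|---|
| $f_{d,L}$ | $L^p$, $p<\infty$ | $\Theta(L)$ | $\Theta(L)$ |
| $f_{d,L}$ | uniform | $\Theta(L)$ | $\Theta(L\log d)$ |
| Lipschitz class | $L^p$, $p<\infty$ | $\Theta(\sqrt\kappa\,\varepsilon^{-d/2})$ | $\Theta(\sqrt\kappa\,\varepsilon^{-d/2})$ |
| Lipschitz class | uniform | $\Theta(\sqrt\kappa\,\varepsilon^{-d/2})$ | $\mathcal O(\sqrt{\kappa\log 2d}\,\varepsilon^{-d/2})$ |

### 1.1. Related Work

**Shortcuts and Expressivity.** Much of the literature concerns the width needed for universality (Hanin & Sellke, 2017; Lin & Jegelka, 2018; Zhou et al., 2026). Mijoski & Karbevski (2026) and Ren & Lim (2026) separate residual from plain ReLU networks under width restrictions. Kong et al. (2025) obtain separations for the Heaviside activation. Theorem 1 bounds the total size of ReLU networks, with no width restriction and at constant error. Its closest analogue that we know is the $n\log n$ bound for layered Boolean circuits (Harper, 1977). Here, however, fan-in is unbounded and one wire can hold arbitrarily many bits.

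**Approximation Rates.** The rate $\varepsilon^{-d/2}$ is due to Yarotsky (2018) and uses the bit extraction of Bartlett et al. (1998). Later work treats general widths and depths, $L^p$ lower bounds and very narrow networks (Shen et al., 2022; Siegel, 2023; Liu & Chen, 2024). In these results the upper and lower constants do not match in $d$, so they do not decide whether shortcuts save a factor $d$. For monomials, product trees already give FNNs without that factor (Schwab & Zech, 2019).

**Borrowed Ideas.** DeVore et al. (1989) apply the Borsuk–Ulam theorem to continuous bottlenecks. Counting linear regions and testing against a sawtooth follow Montúfar et al. (2014) and Telgarsky (2016). Our constructions use shifted grids (Ostrand, 1965), the packing of coordinates into one number (e.g., Park et al., 2021), the extension formula of McShane (1934), and local coding (Lupanov, 1965). Running segments of an evolution in parallel from guessed initial values goes back to Nievergelt (1964).

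## 2. Mathematical Modeling and Proof Ideas

### 2.1. Mathematical modeling of the two architectures

Let $\sigma(u)=\max\{u,0\}$, applied coordinatewise. Logarithms have base 2, and constants in $\mathcal O,\Omega,\Theta$ are absolute unless subscripted.

We use the model of Liu, Liang and Chen (2024). A ResNet in $\mathcal{RN}(Q,N,D)$ consists of an affine map into $\mathbb R^Q$, then $D$ blocks
$$z\mapsto z+V_i\,\sigma(U_iz+b_i)$$
with at most $N$ neurons each, then an affine map to $\mathbb R$. We call $N$ the width and the $Q$ coordinates the channels. An FNN is a map
$$A_{D+1}\circ\sigma\circ A_D\circ\cdots\circ\sigma\circ A_1$$
with affine $A_i$ and arbitrary layer widths.

The *size* $|\Phi|$ of a network is its number of nonzero weights and biases. Shortcuts are free. Weights are arbitrary reals and may depend discontinuously on the target. A neuron without a nonzero outgoing weight can be deleted, so a lower bound on neurons is also a lower bound on size.

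### 2.2. Problem statement

For $1\le p\le\infty$, let $W_p^{\rm res}(f,\varepsilon)$ and $W_p^{\rm ff}(f,\varepsilon)$ be the least sizes of a ResNet and of an FNN within $L^p$ distance $\varepsilon$ of $f$ on the unit cube. Channels, width and depth are unrestricted. For a class of functions we take the supremum over its members. We compare these quantities for two targets.

**A multiplexer.** Let $T(s)=1-|2s-1|$ be the tent map, and let $T^L$ be its $L$-th iterate. For $x\in[0,1]^d$ and $s,t\in[0,1]$, put
$$M(x,s)=\sum_{i=1}^d\sigma\big(x_i-|2ds-2i+1|\big),\qquad f_{d,L}(x,t)=M\big(x,T^L(t)\big).\tag{1}$$
For $s\in[\frac{i-1}d,\frac id]$, only the $i$-th summand can be nonzero. Thus $M$ takes values in $[0,1]$, is 1-Lipschitz in $x$ for the maximum norm, and satisfies $M(x,\frac{2i-1}{2d})=x_i$.

**The Lipschitz class.** Let $\mathcal F_d$ consist of the functions on $[0,1]^d$ that vanish at $0$ and are 1-Lipschitz for the Euclidean norm. Let $H(\varepsilon)$ be the logarithm of the least number of $L^p$ balls of radius $\varepsilon$ that cover $\mathcal F_d$. Define
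$$\kappa=\kappa_{d,p}=\liminf_{\varepsilon\to0}\varepsilon^dH(\varepsilon).\tag{2}$$
It is classical that $H(\varepsilon)=\Theta_d(\varepsilon^{-d})$ for $p=\infty$ (Kolmogorov & Tikhomirov, 1959) and for $p=1$ (Clements, 1963). Hence $0<\kappa<\infty$ for every $p$. The value of $\kappa$ cancels when the architectures are compared.

### 2.3. Proof Ideas and Novelty

**Lower Bound.** Consider the first layer with fewer than $m$ neurons. For every $t$, this layer confuses two antipodal inputs $x$ on the boundary of an $m$-dimensional cube. The multiplexer forces the confused pair to keep moving as $t$ varies, which requires about $2^L$ activation patterns on $m$-dimensional slices. A layer of width $N\ge m$ supplies at most $m\log(2eN/m)$ bits of pattern. It is therefore efficient only when $m$ is comparable to $N$, and each of the $\log d$ scales of $m$ must be paid for separately.

**Removing a Shortcut.** We store $x$ as a list of grid labels, each with a confidence in $[0,1]$. To extract one valid label continuously, we need a threshold that is separated from all the confidences. The new step is to use the states of the long computation as thresholds and the confidences as guesses for those states. Either outcome of a guess is then useful (Table 2).

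*Table 2. One halving stage. Its main cost is $\mathcal O(L)$, regardless of $n$.*

| Step | Operation |
|---|---|
| 1 | Run $2L/n$ iterations from each of the $n$ confidences, in parallel. |
| 2 | Use the results to estimate the orbit at $n/2$ checkpoints. |
| 3 | If every checkpoint is close to a confidence, the final estimate is accurate. Record the answer. |
| 4 | Otherwise some checkpoint is a usable threshold. Continue with $n/2$ labels. |

**Lipschitz Functions.** Losing a factor 2 in accuracy costs a factor $2^{d/2}$ in size, which would hide the effect we want to measure. We therefore encode $f$ locally with an optimal covering of $\mathcal F_d$ itself. Reading the code reduces to one long iteration of $T$, to which the halving construction applies.

## 3. Lower Bounds on Network Size

The first theorem is the separation. Note that the constant $1/2$ approximates $f_{d,L}$ with uniform error $1/2$.

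**Theorem 1.** *Let $d\ge2$ and $L\ge1$. Every FNN $\Phi$ with $\|\Phi-f_{d,L}\|_\infty<1/2$ has at least*
$$\tfrac17\lfloor\log d\rfloor\,(L-\log 2d)$$
*hidden neurons.*

The next bound applies to both architectures.

**Proposition 2.** *Every ResNet or FNN within $L^1$ distance $1/50$ of $f_{d,L}$ has at least $L-1$ neurons.*

Both proofs are in Appendix B. For Lipschitz functions we need a lower bound that loses no factor depending on $d$. It is proved in Appendix C.

**Theorem 3.** *For all $d\ge1$ and $1\le p\le\infty$,*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{d/2}\,W_p^{\rm res}(\mathcal F_d,\varepsilon)\ge\sqrt{\kappa_{d,p}}.$$

## 4. Upper Bounds on Network Size

### 4.1. Removing a Long Shortcut

The proofs for this subsection are in Appendix D.

**Proposition 4.** *A ResNet in $\mathcal{RN}(d+3,3,L+2d)$ of size $\mathcal O(L+d)$ computes $f_{d,L}$ exactly on $[0,1]^{d+1}$.*

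Taking $L=d$ gives ResNets of size $W$ that FNNs need size $\Omega(W\log W)$ to approximate with any uniform error below $1/2$.

We now state the main construction. For an integer $K\ge2$ and $x\in[0,1]^d$, let
$$\Gamma_K(x)=\{z\in\{0,\tfrac1K,\dots,1\}^d:\ \|z-x\|_\infty\le\tfrac1K\}.$$

**Theorem 5.** *Let $S:[0,1]\to[0,1]$ and $G:[0,1]^{d+1}\to[0,1]$ be FNNs, with $|S|\ge1$. Let $L\ge1$, $K\ge2$ and $\delta\in(0,1)$.*

*(a) There is an FNN $\Phi$ of size*
$$\mathcal O\big(|S|L\log 2d+d^2|S|+d|G|+d^3\log K\big)$$
*such that, for all $(x,t)\in[0,1]^{d+1}$,*
$$\min_{z\in\Gamma_K(x)}G(z,S^L(t))-\delta\ \le\ \Phi(x,t)\ \le\ \max_{z\in\Gamma_K(x)}G(z,S^L(t))+\delta .$$

*(b) There is a $[0,1]$-valued FNN of size $\mathcal O(|S|L+|G|+d^2\log K)$ that equals $G(\lfloor Kx\rfloor/K,S^L(t))$ for all $t$ and all $x$ outside a fixed set of measure at most $\delta$.*

The sizes do not depend on $\delta$, although the magnitudes of the weights do.

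**Corollary 6.** *Let $d\ge2$, $0<\varepsilon\le1/50$ and $L\ge d^3\log(1/\varepsilon)$. Then $W_p^{\rm res}(f_{d,L},\varepsilon)=\Theta(L)$ for $1\le p\le\infty$, and*
$$W_p^{\rm ff}(f_{d,L},\varepsilon)=\begin{cases}\Theta(L),&p<\infty,\\ \Theta(L\log d),&p=\infty.\end{cases}$$

**Source of the saving.** In $L^p$, one real number can carry the whole input, since the encoding may fail on a small set. In this example the factor $\log d$ is the price of being correct everywhere.

### 4.2. Approximating Lipschitz Functions

**Theorem 7.** *There is an absolute constant $C$ such that, for all $d\ge1$, $1\le p\le\infty$ and $\varepsilon<\varepsilon_0(d,p)$,*
$$W_p^{\rm res}(\mathcal F_d,\varepsilon)\le C\sqrt{\kappa_{d,p}}\,\varepsilon^{-d/2},$$
$$W_p^{\rm ff}(\mathcal F_d,\varepsilon)\le C\sqrt{\kappa_{d,p}}\,\varepsilon^{-d/2}\cdot\begin{cases}1,&p<\infty,\\ \sqrt{\log 2d},&p=\infty.\end{cases}$$
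*The ResNets can be taken of width one, with an unrestricted number of channels.*

The proof is in Appendix E. Dividing by the bound of Theorem 3 limits what any ResNet construction can gain on this class.

**Corollary 8.** *With the same constant $C$,*
$$\limsup_{\varepsilon\to0}\frac{W_p^{\rm ff}(\mathcal F_d,\varepsilon)}{W_p^{\rm res}(\mathcal F_d,\varepsilon)}\le\begin{cases}C,&p<\infty,\\ C\sqrt{\log 2d},&p=\infty.\end{cases}$$

**Why a square root appears.** Storing $I$ bits in words of length $L$ costs about $I/L$ weights. By Theorem 5, reading a word costs about $L\log 2d$. The best choice of $L$ gives $\sqrt{I\log 2d}$.

## 5. Conclusion

Shortcuts can save an unbounded factor in size even at constant accuracy. For the multiplexer in the range of Corollary 6, the factor is $\Theta(\log d)$ in the uniform norm and $\Theta(1)$ in $L^p$, $p<\infty$. On the Lipschitz class at small error, it is $\mathcal O(\sqrt{\log 2d})$ and $\mathcal O(1)$, respectively.

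We do not know whether $\sqrt{\log d}$ is attained on the Lipschitz class. We also do not claim that $\log d$ bounds the saving for every function and accuracy. Theorem 5 uses the fact that the long branch iterates a single scalar map, and its overhead grows with the required precision.

## A. Preliminaries

### A.1. Activation patterns and the tent map

An *activation pattern* records which pre-activations are positive. By induction over the layers, the inputs with a given pattern in the first $\ell$ layers form a convex set, and the pre-activations of layer $\ell+1$ are affine on that set.

On an $m$-dimensional affine space, $n\ge m$ affine functions have at most
$$\sum_{k\le m}\binom nk\le(en/m)^m\tag{3}$$
patterns. This is the usual bound for hyperplane arrangements.

We have $T^L(t)=2\operatorname{dist}(2^{L-1}t,\mathbb Z)$. We call the intervals $[k2^{-L},(k+1)2^{-L}]\subseteq[0,1]$ *laps*. The map $T^L$ sends each lap affinely onto $[0,1]$.

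### A.2. Circuits

A *circuit* is an acyclic collection of gates. Each gate computes an affine function of inputs and earlier gates, optionally followed by $\sigma$. The size of a circuit counts its inputs, gates and nonzero coefficients. It is *layered* if every gate reads only the preceding layer. Write $\operatorname{cl}(u)=\sigma(u)-\sigma(u-1)$ for clipping to $[0,1]$. We use four facts.

**(F1)** A layered circuit of size $s$ gives an FNN of size $\mathcal O(s)$: replace each linear gate $u$ by the pair $\sigma(u),\sigma(-u)$. Sizes add when layered circuits are composed. Carrying one value across one layer costs $\mathcal O(1)$, so any circuit of size $s$ has a layered version of size $\mathcal O(s^2)$.

**(F2)** Any circuit of size $s$ gives a width-one ResNet of size $\mathcal O(s)$. Split the linear gates as above, and give each input and each ReLU its own channel. Each block writes one ReLU into its channel, which starts at zero.

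**(F3)** Absolute value, clipping, and Boolean gates on $\{0,1\}$ have size $\mathcal O(1)$. The minimum or maximum of $n$ numbers has a layered circuit of size $\mathcal O(n)$ and depth $\mathcal O(\log 2n)$.

**(F4)** For $b\ge1$ and $\gamma\in(0,1)$, a layered circuit of size $\mathcal O(b)$ computes $\lfloor w\rfloor$ whenever $0\le w<2^b$ and $w-\lfloor w\rfloor\le1-\gamma$. For $j=b-1,\dots,0$, it sets
$$c_j=\operatorname{cl}\big((w-2^j)/\gamma+1\big),\qquad w\leftarrow w-2^jc_j .$$
The $c_j$ are the binary digits of the floor, and they are accumulated as they appear.

## B. Proofs of Theorem 1 and Proposition 2

### B.1. Proof of Theorem 1

Let $N_1,\dots,N_D$ be the hidden widths of $\Phi$, and put $N_{D+1}=1$.

**Lemma 9.** *For every integer $m$ with $2\le m\le d$,*
$$L-\log 2m\ \le\sum_{\ell\le D:\ N_\ell\ge m}m\log\frac{2eN_\ell}{m}.$$

*Proof.* Let $\ell^*$ be the first index with $N_{\ell^*}<m$. Let $\varphi(x,t)\in\mathbb R^{N_{\ell^*}}$ be the vector of pre-activations in that layer. It determines $\Phi(x,t)$.

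Consider the sphere $\Sigma=\partial[0,1]^m\times\{0\}^{d-m}$, with antipodal map
$$\bar x=(1-x_1,\dots,1-x_m,0,\dots,0).$$
The Borsuk–Ulam theorem states that every continuous map from the $(m-1)$-sphere to $\mathbb R^{m-1}$ identifies two antipodal points. So for each $t\in[0,1]$ we can choose $x(t)\in\Sigma$ with
$$\varphi(x(t),t)=\varphi(\bar x(t),t).$$
After exchanging the two points if necessary, we can also choose $i(t)\le m$ with $x_{i(t)}(t)=1$. The *type* of $t$ consists of $i(t)$ and the activation patterns of layers $1,\dots,\ell^*-1$ at both $(x(t),t)$ and $(\bar x(t),t)$.

*There are at least $2^{L-1}$ types.* Suppose $t_0<t_1$ have the same type, with index $i$. Let $(x,t)$ lie on the segment from $(x(t_0),t_0)$ to $(x(t_1),t_1)$. By A.1, $\varphi$ is affine on this segment and on its antipodal image. The equality $\varphi(x,t)=\varphi(\bar x,t)$ holds at both ends, so it holds throughout. Hence $\Phi(x,t)=\Phi(\bar x,t)$, while $x_i=1$ and $\bar x_i=0$.

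If $[t_0,t_1]$ contained a lap, some such point would have $T^L(t)=\frac{2i-1}{2d}$. There $f_{d,L}(x,t)=1$ and $f_{d,L}(\bar x,t)=0$, contradicting the error bound. So $t_1-t_0<2^{1-L}$. Each type thus lies in an interval of length $2^{1-L}$, and the claim follows.

*Counting types.* Fix $i$. The pairs $(x,t)$ with $x_i=1$ and $x_{m+1}=\dots=x_d=0$ form an $m$-dimensional affine space. Let $\ell<\ell^*$, so that $N_\ell\ge m$. Once both patterns are fixed in the layers before $\ell$, the $2N_\ell$ pre-activations of layer $\ell$ at $(x,t)$ and $(\bar x,t)$ are given by affine functions on this space. By (3),
$$2^{L-1}\le m\prod_{\ell<\ell^*}(2eN_\ell/m)^m.$$
Take logarithms. Any further terms in the stated sum are positive. □

Now add the inequalities of Lemma 9 for $m=2,4,\dots,2^{\lfloor\log d\rfloor}$. The left sides sum to at least $\lfloor\log d\rfloor(L-\log 2d)$.

A layer of width $N$ contributes only for $m\le N$. List these $m$ in decreasing order, indexed by $k=0,1,\dots$. The $k$-th is at most $2^{-k}N$, and $m\mapsto m\log(2eN/m)$ increases on $(0,N]$. The layer therefore contributes at most
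$$N\sum_{k\ge0}2^{-k}(k+\log 2e)=(2+2\log 2e)N<7N .$$
Summing over the layers proves the theorem. □

### B.2. Proof of Proposition 2

Suppose the network has at most $L-2$ neurons, and fix $x$. As $t$ varies there are at most $2^{L-2}$ patterns, each occupying an interval. So the network is affine on at least three quarters of the laps.

Each lap splits into $d$ equal intervals, one for each $i$. On the $i$-th, the target is $g(u)=\sigma(x_i-|u|)$ in an affine coordinate $u\in[-1,1]$. Since $g$ is even, the mean of $|g-h|$ is at least the mean of $|g-h(0)|$ for every affine $h$.

Suppose $x_i\ge1/2$. Then $g\ge x_i-\frac14$ on a quarter of the interval, and $g\le x_i-\frac12$ on half of it. So the mean distance of $g$ from any constant is at least $1/16$. Integrating over $x$, the $L^1$ error is at least $\frac34\cdot\frac12\cdot\frac1{16}>\frac1{50}$. □

## C. Proof of Theorem 3

We use Warren's bound in the form given by Goldberg & Jerrum (1995): $n\ge v$ real polynomials of degree at most $k$ in $v$ variables realize at most $(8ekn/v)^v$ sign vectors in $\{-,0,+\}^n$.

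Fix $\theta\in(0,1)$ and put $W=W_p^{\rm res}(\mathcal F_d,\varepsilon)$. We need only consider those $\varepsilon$ for which $W\le\sqrt\kappa\,\varepsilon^{-d/2}$.

**Step 1: Networks give a covering.** Divide the cube into $K^d$ equal cells, where $K=\lceil\sqrt d/(\theta\varepsilon)\rceil$. Let $z$ range over their lower corners. Let $R$ be a ResNet of size at most $W$ with $\|R-f\|_p\le\varepsilon$, where $f\in\mathcal F_d$. For $p<\infty$, averaging gives a shift $u\in[0,1/K]^d$ with
$$K^{-d}\sum_z|R(z+u)-f(z+u)|^p\le\varepsilon^p .$$
For $p=\infty$, take $u=0$.

Define a step function $g$ as follows. On the cell of $z$, clip $R(z+u)$ to $[-\sqrt d,\sqrt d]$ and round down to a multiple of $\theta\varepsilon$. We have $|f|\le\sqrt d$, and $f$ varies by at most $\theta\varepsilon$ on a cell. Hence $\|f-g\|_p\le(1+2\theta)\varepsilon$.

**Step 2: Counting the step functions.** Delete all neurons, channels and blocks that involve no nonzero parameter. The network then fits into $\mathcal{RN}(W,W,W)$. So there are $2^{\mathcal O_d(W\log 2W)}$ choices for a set of $W$ positions containing its nonzero parameters.

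Fix these positions. They involve at most $W$ neurons. Regard their values and $u$ as $W+d$ variables. For each $z$ and each of the at most $2^W$ patterns, the pre-activations and the output are polynomials of degree at most $W+1$.

Collect these pre-activation polynomials, together with the differences between the output polynomials and the $\mathcal O_{d,\theta}(1/\varepsilon)$ rounding thresholds. Their signs determine the true pattern at each $z+u$, block by block, and then determine $g$. Their number is at most $K^d2^W(W+\mathcal O_{d,\theta}(1/\varepsilon))$. Warren's bound gives
$$H((1+2\theta)\varepsilon)\le(W+d)\big(W+\mathcal O_{d,\theta}(\log(W/\varepsilon))\big)=W^2+o(\varepsilon^{-d}).$$
By (2), $W^2\ge\big(\kappa(1+2\theta)^{-d}-o(1)\big)\varepsilon^{-d}$. Let $\varepsilon\to0$ and then $\theta\to0$. □

## D. Proofs of Proposition 4, Theorem 5 and Corollary 6

### D.1. Proof of Proposition 4

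Initialize the channels as $(x,s,w,y)=(x,t,0,0)$. The block $s\leftarrow s+\sigma(s)-4\sigma(s-\frac12)$ applies $T$; use it $L$ times. Then, for $i=1,\dots,d$ and with $u=2ds-2i+1$, use the two blocks
$$w\leftarrow w-\sigma(w)+\sigma(u)+\sigma(-u),\qquad y\leftarrow y+\sigma(x_i-w).$$
Since $w\ge0$ throughout, the first block sets $w=|u|$. Output $y$. Every block has $\mathcal O(1)$ nonzero parameters. □

### D.2. Labels

Let $b=\lceil\log(K+1)\rceil$. The *label* of a grid point $z$ is
$$2^{-bd}\sum_{k=1}^d2^{b(k-1)}Kz_k\in[0,1].$$
By (F4), a layered circuit of size $\mathcal O(d^2b)$ recovers $z$ from its label. It extracts $bd$ digits while carrying $d$ accumulators. Clip its outputs to $[0,1]$ and compose with $G$. This gives a layered circuit
$$\widehat G:[0,1]^2\to[0,1]\quad\text{of size }\mathcal O(|G|+d^2\log K),$$
with $\widehat G(\zeta,s)=G(z,s)$ whenever $\zeta$ is the label of $z$.

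Call $\zeta$ *valid for $x$* if it is the label of a point of $\Gamma_K(x)$.

**Lemma 10.** *A layered circuit of size $\mathcal O(d^2\log K)$ maps $x\in[0,1]^d$ to $d+1$ pairs $(\lambda_i,\zeta_i)\in[0,1]^2$ such that $\max_i\lambda_i=1$, and $\zeta_i$ is valid for $x$ whenever $\lambda_i>0$.*

*Proof.* Let $\gamma=\frac1{4(d+1)}$. For $0\le i\le d$ and $1\le k\le d$, put $w_{ik}=Kx_k+\frac i{d+1}\in[0,2^b)$. Set
$$\lambda_i=\operatorname{cl}\Big(\gamma^{-1}\min_k\operatorname{dist}(w_{ik},\mathbb Z)-1\Big),$$
computed through $\operatorname{dist}(w,\mathbb Z)=\frac12T^{b+1}(w/2^b)$.

To obtain $\zeta_i$, apply (F4) to each $w_{ik}$, pack the results as a label, and clip. If $\lambda_i>0$, all $d$ floors are correct. Then $\zeta_i$ is the label of $(\lfloor w_{ik}\rfloor/K)_k\in\Gamma_K(x)$.

For fixed $k$, the numbers $w_{ik}$ are spaced $4\gamma$ apart modulo 1. So at most one has distance less than $2\gamma$ from $\mathbb Z$. The $d$ coordinates thus exclude at most $d$ indices $i$, and any remaining index has $\lambda_i=1$. □

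### D.3. Proof of Theorem 5

**Part (b).** Compute the label of $\lfloor Kx\rfloor/K$ by (F4) with $\gamma=\delta/d$, and clip it. It is correct for $x$ outside a set of measure at most $d\gamma=\delta$. Carry this one number while computing $S^L(t)$, then apply $\widehat G$.

**Part (a).** Fix an input $(x,t)$ and write $s^*=S^L(t)$. Let $g_-$ and $g_+$ be the minimum and maximum of $G(z,s^*)$ over $z\in\Gamma_K(x)$.

An *$n$-state* consists of $t$, a number $v\in[0,1]$, and $n$ pairs $(\lambda_i,\zeta_i)\in[0,1]^2$, satisfying:

- **(I1)** if $\lambda_i>0$, then $\zeta_i$ is valid for $x$;
- **(I2)** $v\le g_++\delta$;
- **(I3)** $\max_i\lambda_i=1$ or $v\ge g_--\delta$.

Let $n_0$ be the least power of two with $n_0\ge d+1$. Lemma 10, padded with pairs $(0,0)$ and with $v=0$, gives an $n_0$-state.

Apply $S$ to $t$ exactly $(L\bmod n_0)$ times while carrying the other entries. This costs $\mathcal O(d^2|S|)$. After renaming $t$ and $L$, we may assume that $n_0$ divides $L$, with $s^*$ unchanged.

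**Lemma 11 (Halving).** *Let $n=2j$ divide $n_0$. There is a layered circuit, independent of the input, that maps every $n$-state to a $j$-state and has size*
$$\mathcal O\big(|S|L+n^2\log n+n|G|+nd^2\log K\big).$$

*Proof.* Let $P=S^{L/j}$, so that $P^j(t)=s^*$. Let $\Lambda\ge1$ be a Lipschitz constant of $P$ on $[0,1]$, and let $\Lambda'$ be one of $\widehat G$. Choose $\rho>0$ with $6j\Lambda^j\Lambda'\rho\le\delta$.

*Step 1: Parallel runs.* Compute $p_i=P(\lambda_i)$ for all $i$.

*Step 2: Estimating the orbit.* Put $s_0=t$. For $\tau=0,\dots,j-1$, compute
$$\Delta_\tau=\min_i|s_\tau-\lambda_i|,\qquad s_{\tau+1}=\operatorname{cl}\Big(\min_i\big(p_i+\Lambda|s_\tau-\lambda_i|\big)\Big).$$
By the Lipschitz property, the minimum inside the clip lies between $P(s_\tau)$ and $P(s_\tau)+2\Lambda\Delta_\tau$. Since $P(s_\tau)\in[0,1]$, we get $|s_{\tau+1}-P(s_\tau)|\le2\Lambda\Delta_\tau$. With $\Delta=\max_\tau\Delta_\tau$, induction gives
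$$|s_j-s^*|\le2j\Lambda^j\Delta.\tag{4}$$

*Step 3: Recording an answer.* Compute $\mu=\operatorname{cl}(3-\Delta/\rho)$ and
$$v'=\max\Big\{v,\ \max_i\min\big\{\mu,\ \lambda_i,\ \widehat G(\zeta_i,s_j)\big\}\Big\}.$$
If $\mu>0$, then $\Delta<3\rho$. In that case (4) and the choice of $\rho$ give
$$|\widehat G(\zeta_i,s_j)-\widehat G(\zeta_i,s^*)|\le\delta\quad\text{for all }i.\tag{5}$$

*Step 4: New pairs.* For $\tau=0,\dots,j-1$, compute
$$\lambda'_\tau=\operatorname{cl}\Big(\rho^{-1}\min\big\{\Delta_\tau,\ \max_i\lambda_i-s_\tau\big\}-1\Big),$$
$$\zeta'_\tau=\max_i\min\Big\{\zeta_i,\ \operatorname{cl}\big((\lambda_i-s_\tau)/\rho\big)\Big\}.$$
The new state consists of $t$, $v'$ and these $j$ pairs. We check the three conditions.

*(I1).* Suppose $\lambda'_\tau>0$. Then $\Delta_\tau>\rho$, so each $\operatorname{cl}((\lambda_i-s_\tau)/\rho)$ is exactly the indicator of $\lambda_i>s_\tau$. Also $\max_i\lambda_i>s_\tau$, so at least one indicator equals 1. Thus $\zeta'_\tau=\zeta_i$ for some $i$ with $\lambda_i>s_\tau\ge0$, and this label is valid.

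*(I2).* A minimum in Step 3 is zero unless $\mu>0$ and $\lambda_i>0$. In that case $\zeta_i$ is valid, and (5) bounds the minimum by $g_++\delta$.

*(I3).* If $v\ge g_--\delta$, the same holds for $v'$. Otherwise $\lambda_i=1$ for some $i$, and there are two cases.

- If $\Delta\le2\rho$, then $\mu=1$. By (5), $v'\ge\widehat G(\zeta_i,s_j)\ge g_--\delta$.
- If $\Delta>2\rho$, choose $\tau$ with $\Delta_\tau>2\rho$. Then $\max_k\lambda_k-s_\tau=|\lambda_i-s_\tau|\ge\Delta_\tau$, so $\lambda'_\tau=1$.

*Size.* Each step carries $\mathcal O(n)$ additional values.

- Step 1 runs $n$ copies of a circuit of size and depth $\mathcal O(1+|S|L/j)$. Since $n=2j$, it costs $\mathcal O(n+|S|L)$.
- Step 2 has $j$ rounds, each of depth $\mathcal O(\log n)$ with $\mathcal O(n)$ coefficients per layer.
- Step 3 runs $n$ copies of $\widehat G$ in parallel and takes a maximum.
- Step 4 costs $\mathcal O(n^2)$.

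These add up to the stated bound. □

Apply Lemma 11 for $n=n_0,n_0/2,\dots,2$. From the resulting 1-state $(t,v,\lambda,\zeta)$, compute $s^*=S^L(t)$ directly and output
$$\max\big\{v,\ \min\{\lambda,\widehat G(\zeta,s^*)\}\big\}.$$
By (I1)–(I3), this lies in $[g_--\delta,\,g_++\delta]$.

There are $\log n_0=\mathcal O(\log 2d)$ stages, and $n$ decreases geometrically. Summing the sizes and applying (F1) proves part (a). □

### D.4. Proof of Corollary 6

The lower bounds are Proposition 2 and Theorem 1, since $L-\log 2d\ge L/2$. The ResNet upper bound is Proposition 4.

For FNNs, apply Theorem 5 with $S=T$, $G=M$ and $K=\lceil2/\varepsilon\rceil$. Here $|G|=\mathcal O(d)$, and replacing $x$ by $z\in\Gamma_K(x)$ changes $M$ by at most $\varepsilon/2$. Use part (a) with $\delta=\varepsilon/2$ if $p=\infty$, and part (b) with $\delta=(\varepsilon/2)^p$ otherwise. □

## E. Proof of Theorem 7

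Fix $d$ and $p$, and let $f\in\mathcal F_d$. All estimates are uniform in $f$. We write "polylog" for a quantity at most $(\log\frac1\varepsilon)^{c(d,p)}$ for small $\varepsilon$. Such quantities are $o(\varepsilon^{-d/2})$. By (F1) and (F3), integer arithmetic and selection from lists, performed on polylog many bits, have layered circuits of polylog size.

**Step 1: A fixed codebook.** Put $\theta=1/(5d)$. By (2), we can fix $\eta\in(0,1)$ with
$$H(\eta)+\log\frac1{\theta\eta}+4\le2\kappa\eta^{-d}.\tag{6}$$
Take the centers of an optimal $\eta$-covering of $\mathcal F_d$. Average each center over the cells of side $1/r$, where $r=\lceil\sqrt d/(\theta\eta)\rceil$. Then round its values to multiples of $\theta\eta$.

Averaging is a contraction in $L^p$, and it moves a member of $\mathcal F_d$ by at most $\theta\eta$ at every point. So these $2^{H(\eta)}$ step functions, the *codewords*, cover $\mathcal F_d$ with radius $(1+2\theta)\eta$. For $p=\infty$ this bound holds at every point.

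**Step 2: Encoding $f$.** Let $q=\lceil\log^2(1/\varepsilon)\rceil$, and let $m$ be the least multiple of $q$ with $m\ge(1+5\theta)\eta/\varepsilon$. Put $K=mr$ and $h=\theta\eta/m$. Since $(1+5\theta)^d\le e$,
$$m^d\le(e+o(1))\,\eta^d\varepsilon^{-d}.\tag{7}$$
Divide the cube into $m^d$ *tiles* of side $1/m$. Group them into cubical *pages* of $q^d$ tiles. All cells, tiles and pages are half-open, except at the upper faces of $[0,1]^d$.

For a tile with lower corner $a$, the function $y\mapsto m(f(a+y/m)-f(a))$ belongs to $\mathcal F_d$. Choose a codeword $g_a$ for it, and define on that tile
$$\tilde f(a+y/m)=h\,o_a+g_a(y)/m,\qquad o_a=\lfloor f(a)/h\rfloor .$$
Then $\tilde f$ takes values in $h\mathbb Z$, is constant on cells of side $1/K$, and satisfies
$$\|f-\tilde f\|_p\le(1+3\theta)\eta/m.\tag{8}$$
For $p=\infty$ this again holds at every point.

Each page receives two records, padded to lengths that do not depend on the page.

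The *main record* traverses the page along a fixed path of adjacent tiles. It lists the first offset $o_a$, all later increments of the offset, and all codeword indices. An increment has absolute value at most $1/(\theta\eta)+1$. By (6), the record has at most $2\kappa\eta^{-d}q^d+\mathcal O_{d,p}(\log\frac1\varepsilon)$ bits. By (7), for small $\varepsilon$ the total length of the main records is
$$I\le6\kappa\varepsilon^{-d}.\tag{9}$$

Call a grid point $z\in\{0,\frac1K,\dots,1\}^d$ *inner* if its maximum-norm distance from the boundary of its page is at least $2/K$. The *boundary record* of a page lists $\tilde f(z)/h$ for its $\mathcal O_{d,p}(q^{d-1})$ other grid points. The total length of the boundary records is
$$I'=\mathcal O_{d,p}\big(\varepsilon^{-d}\log(1/\varepsilon)/q\big)=o(\varepsilon^{-d}).$$

Given the digits of $Kz$ and the appropriate record of its page, a Boolean circuit of polylog size computes $\tilde f(z)/h$.

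**Step 3: Reading a record with the tent map.**

**Lemma 12.** *Suppose each page has a record of $B$ bits, where $B$ is polylog, with $J$ bits in total. Let $L$ be a positive multiple of $B$ with $\log L$ polylog. There are two layered circuits with the following properties.*

*(i) The first has size $\mathcal O(J/L)+\mathrm{polylog}$ and polylog depth. It maps the digits of a page's integer coordinates to a number $t\in[0,1]$.*

*(ii) The second has polylog size. It maps $T^L(t)$ to the record of that page.*

*Proof.* Concatenate the records and cut them into $\lceil J/L\rceil$ words of length $L$, padding the last. For the $w$-th word, start from $1/2$ and apply the inverse branches $s\mapsto s/2$ and $s\mapsto1-s/2$ of $T$ according to its bits, last bit first. This gives $a_w\in(0,1)$ such that, for $0\le k<L$, the value $T^k(a_w)$ is below $1/2$ if bit $k$ is 0 and above $1/2$ if it is 1.

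A Boolean circuit finds the index $w$ of the word containing the record, its starting position $y$, and the binary digits $c_i$ of $L-y$. One hidden layer of size $\mathcal O(1+J/L)$ interpolates the map $w\mapsto a_w$. Starting from $a=a_w$, perform for each $i$ the update
$$a\leftarrow\max\{2^{-2^i}a,\ a-c_i\}.$$
It multiplies $a$ by $2^{-2^i}$ if $c_i=1$, and leaves it unchanged otherwise. The result is $t=2^{-(L-y)}a_w$. Since $T$ doubles numbers in $[0,\frac12]$, we have $T^L(t)=T^y(a_w)$.

The second circuit compares this number and its next $B-1$ iterates with $1/2$. Only finitely many values occur, and none equals $1/2$. Sufficiently steep clipped affine functions therefore perform the comparisons exactly. □

**Step 4: The form required by Theorem 5.** Apply Lemma 12 to the main records, with a word length $L$ chosen in Step 5.

Given $x$, compute the page coordinates $\lfloor x_km/q\rfloor$ by (F4) with $\gamma=1/(qr)$. Apply circuit (i) and clip, obtaining $t(x)\in[0,1]$. This is the correct value for the page of $x$ whenever $x$ is at distance at least $1/K$ from that page's boundary. The depth is polylog, so the map $x\mapsto(x,t(x))$ has a layered circuit of size $\mathcal O(I/L)+\mathrm{polylog}$.

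Put $g=\operatorname{cl}\big((\tilde f+\sqrt d)/(2\sqrt d)\big)$. We build a layered circuit $G(z,s)$, described here for grid points $z$. It computes three numbers, each clipped to $[0,1]$:

- $\iota$, the indicator that $z$ is inner;
- $v_1$, a candidate for $g(z)$ decoded from the main record that circuit (ii) reads from $s$;
- $v_2$, a candidate for $g(z)$ decoded from the boundary record of the page of $z$.

It outputs $\max\{\min\{\iota,v_1\},\min\{1-\iota,v_2\}\}$.

For $v_2$, the circuit performs its own look-up by Lemma 12, with word length $\sqrt{I'}+\mathrm{polylog}$, carrying $z$ and $s$ through the iteration of $T$. Hence
$$|G|=\mathcal O(d\sqrt{I'})+\mathrm{polylog}=o(\varepsilon^{-d/2}).$$

We claim that
$$G\big(z,T^L(t(x))\big)=g(z)\qquad\text{for all }x\in[0,1]^d,\ z\in\Gamma_K(x).\tag{10}$$
If $z$ is not inner, the output is $v_2=g(z)$, whatever $s$ is. If $z$ is inner, then $x$ lies in the same page, at distance at least $1/K$ from its boundary. So $t(x)$ is correct, and the output is $v_1=g(z)$.

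**Step 5: The final networks.** In each case we finish with the map $u\mapsto2\sqrt d\,u-\sqrt d$. It turns $g$ into the truncation of $\tilde f$ to $[-\sqrt d,\sqrt d]$, which still satisfies (8).

*FNN, $p=\infty$.* Choose $L=\sqrt{I/\log 2d}+\mathrm{polylog}$. Apply Theorem 5(a) with $S=T$ and $\delta=h/(2\sqrt d)$, and feed it $(x,t(x))$. For $z\in\Gamma_K(x)$ we have $|f(z)-f(x)|\le\sqrt d/K\le h$. By (8) and (10), the error is at most
$$(1+3\theta)\eta/m+2h=(1+5\theta)\eta/m\le\varepsilon .$$
The size is
$$\mathcal O(I/L+L\log 2d)+o(\varepsilon^{-d/2})=\mathcal O\big(\sqrt{I\log 2d}\big)+o(\varepsilon^{-d/2}).$$

*FNN, $p<\infty$.* Choose $L=\sqrt I+\mathrm{polylog}$ and use Theorem 5(b). By (10), its output on $(x,t(x))$ equals $g(x)$ outside a set of measure $\delta$, and it lies in $[0,1]$ everywhere. For sufficiently small $\delta$, (8) gives error at most $\varepsilon$. The size is $\mathcal O(\sqrt I)+o(\varepsilon^{-d/2})$.

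*ResNet.* For $p<\infty$, apply (F2) to the FNN just built. For $p=\infty$, take $L=\sqrt I+\mathrm{polylog}$ and use a circuit that is not layered. It computes $s=T^L(t(x))$, then the pairs of Lemma 10 from the original input, and then
$$\max_i\min\{\lambda_i,\widehat G(\zeta_i,s)\}.$$
By Lemma 10 and (10), this lies between the minimum and maximum of $g$ on $\Gamma_K(x)$. So the error is at most $\varepsilon$, as before. The circuit has size $\mathcal O(\sqrt I)+o(\varepsilon^{-d/2})$, and (F2) converts it into a width-one ResNet.

The constants multiplying $\sqrt I$ and $\sqrt{I\log 2d}$ are absolute. Since $\kappa>0$, the terms $o(\varepsilon^{-d/2})$ are at most $\sqrt\kappa\,\varepsilon^{-d/2}$ for small $\varepsilon$. Substituting (9) completes the proof. □
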